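# Optimal Trade-offs Between Rounds, Storage and Accuracy for Quasi-Likelihood Estimation with Massive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling is widely used when data exceed the memory of one computer or are kept at several locations. Its theory identifies the best sampling probabilities. It does not say how accurate an arbitrary method with the same resources can be, or how much is gained by visiting the data again. This paper answers both questions for quasi-likelihood estimation with $d$ covariates. Suppose that each of $K$ machines may send $rd$ bits, roughly the size of $r$ records, in each of $t$ rounds, and that $d^{q-1}\ll r\ll d^q$. For every smooth nonpolynomial link, the minimax error in approximating the full data estimator on well conditioned data is
$$\{d/(Kr)\}^{(1+q+\cdots+q^{t-1})/2},$$
up to logarithmic factors. With $K=1$, the formula describes $t$ scans of a file with $rd$ bits of memory. The lower bound holds for all randomized procedures, with no restriction on computation. The upper bound is attained by combining a subsample with Taylor summaries of the score.

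## 1 Introduction

In the analysis of massive data, what can be learned is often limited by what can be stored or transmitted. A file may have to be read line by line with a small memory, and data held at different sites may have to be reduced to short messages. Each further scan or round of communication is expensive. It is therefore important to know how closely the full data estimator can be reproduced with a given budget and a given number of rounds.

One response is to keep a subsample. Wang, Zhu and Ma (2018) derived optimal probabilities for logistic regression. Yu, Wang, Ai and Zhang (2022) treated quasi-likelihood estimators, used Poisson sampling to meet memory constraints, and developed a distributed version. After a pilot round, their method takes about $r$ records on each of $K$ machines and has error of order $(Kr)^{-1/2}$ in fixed dimension. Its optimality is relative to other choices of sampling probabilities.

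The same resources can be spent in other ways. A subsample estimator can be corrected with the full data gradient (Su and Wang, 2024), and such corrections can be iterated (Shamir, Srebro and Zhang, 2014; Jordan, Lee and Yang, 2019). Machines can send Hessians or polynomial summaries (Huggins, Adams and Broderick, 2017). Taylor expansions can serve as control variates (Bardenet, Doucet and Holmes, 2017; Quiroz et al., 2019).

Available lower bounds do not decide among these methods. The multi-round bounds of Arjevani and Shamir (2015) restrict local computations to certain linear spans, and their unrestricted bound concerns one round with order $d^2$ bits. Oracle bounds such as those of Arjevani, Shamir and Shiff (2019) allow access to the data only through derivatives. Ghadiri et al. (2024) bound total communication for least squares and linear programming. Dexter, Drineas and Khanna (2024) bound the size of a single summary that approximates the logistic loss everywhere. To our knowledge, no earlier result gives the best accuracy of unrestricted multi-round procedures for these models at general polynomial budgets.

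This paper determines that accuracy. If the best attainable error after some round is $\epsilon$, then after one more round it is
$$\sqrt{d/(Kr)}\;\epsilon^{\,q},\qquad q=\lceil \log r/\log d\rceil ,$$
up to logarithmic factors. Thus the budget of one machine fixes the *order of convergence* $q$, while the pooled budget fixes the factor in front, which is the error of a subsample.

The lower bound constructs a well conditioned regression whose solution encodes a chain of random tensors. The idea of a chain comes from pointer chasing (Nisan and Wigderson, 1993) and from oracle lower bounds (Nemirovski and Yudin, 1983). The analysis uses the transportation inequality of Talagrand (1996) and leave-one-out arguments in the manner of El Karoui et al. (2013). The upper bound combines the Taylor control variates cited above with the generalized jackknife (Schucany, Gray and Owen, 1971).

Section 2 gives the setting. Section 3 states the lower bound, and Section 4 presents a procedure that attains it. Section 5 concludes. The proofs are in the supplementary material.

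## 2 Preliminaries

### 2.1 Models and Assumptions

The full data are $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\ldots,N$. The quasi-likelihood estimator $\hat\beta$ solves
$$F(\beta):=\frac1N\sum_{i=1}^N\{\psi(x_i^T\beta)-y_i\}x_i=0. \tag{1}$$
As in the subsampling literature, the data are fixed and $\hat\beta$ is the target. Write $L=\log d$. The positive integers $q,t$ and the positive constants $A,B,\delta$ are fixed as $d\to\infty$.

**Assumption 1.** The function $\psi$ is infinitely differentiable and $\psi'>0$.

**Assumption 2.** The solution $\hat\beta$ exists, and for all $i$,
$$\|x_i\|\le B\sqrt d,\qquad |y_i|\le B,\qquad |x_i^T\hat\beta|\le B,\qquad B^{-1}I\preceq \frac1N\sum_{j=1}^Nx_jx_j^T\preceq BI .$$

**Assumption 3.** The number $K$ divides $N$, $r\ge1$, and $d^{1+\delta}\le Kr\le N\le d^A$.

Assumption 1 covers linear, logistic and Poisson regression. Assumption 2 excludes ill conditioning, high leverage and separation, so the lower bound cannot be attributed to any of them. It places no condition on how the records are ordered or allocated. Assumption 3 says that the pooled budget is large enough to fit the model.

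### 2.2 General Procedures

For $K\ge2$, each machine holds $N/K$ records. In each of $t$ rounds, every machine sends at most $rd$ bits. Its message may be any measurable function of its own data, all messages from earlier rounds, and shared random numbers. A center then computes $\tilde\beta$ from the messages and the random numbers.

We use $K=1$ to denote one computer that scans the file $t$ times and retains at most $rd$ bits from one record to the next. It may use the current position, random numbers and unlimited computation. It computes $\tilde\beta$ from its final memory.

Let $\mathcal E_t$ be the infimum of those $\epsilon$ for which some procedure satisfies $P(\|\tilde\beta-\hat\beta\|\le\epsilon)\ge2/3$ for every data set obeying Assumption 2, however it is stored. Define
$$\lambda_t=1+q+\cdots+q^{t-1}.$$

## 3 A Lower Bound for All Procedures

**Theorem 1.** *Let Assumptions 1 and 3 hold, and suppose that $\psi^{(q)}$ is not identically zero. There are constants $B_0$ and $C$ with the following property. If $B\ge B_0$, $r\le d^q/L^C$ and $N\ge KrL^C$, then for every $t$-round procedure there is a data set satisfying Assumption 2 on which*
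$$\|\tilde\beta-\hat\beta\|\ge L^{-C}\Big(\frac d{Kr}\Big)^{\lambda_t/2}$$
*with probability approaching one. For logistic and Poisson regression, the responses can be taken in $\{0,1\}$.*

**Remark 1.** The condition on $\psi$ is necessary. If $\psi$ is a polynomial of degree below $q$, the score has $O(d^q)$ coefficients, which can be sent in one round once $r\ge d^{q-1}L^C$. For $q=1$ the condition always holds, so the theorem includes least squares.

**Remark 2.** Taking $q=2$ shows that no method with messages of at most $d^3/L^C$ bits has a higher order of convergence than Newton's method. Taking $q=1$ shows that convergence is at best linear with messages of at most $d^2/L^C$ bits, however many machines take part.

In the hard data set, the coefficients form blocks $\theta_0,\ldots,\theta_t$. A factorial arrangement of signs cancels the Taylor terms of degree below $q$ that link neighbouring blocks. As a result, $\hat\theta_\ell$ is close to a random polynomial of degree $q$ in $\hat\theta_{\ell-1}$. The holders of this polynomial cannot transmit it, and they learn where to evaluate it one round too late.

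## 4 Optimal Distributed Subsampling

### 4.1 The Algorithm

Let $S$ consist of $R=\lfloor Kr/L^4\rfloor$ independent uniform draws from $\{1,\ldots,N\}$. For polynomials $T_1,\ldots,T_N$, define
$$F_S(\beta)=\frac1N\sum_{i=1}^N\{T_i(x_i^T\beta)-y_i\}x_i+\frac1R\sum_{i\in S}(\psi-T_i)(x_i^T\beta)\,x_i. \tag{2}$$
This is unbiased for $F(\beta)$. The choice $T_i\equiv y_i$ gives the ordinary subsample score.

> **Algorithm 1: Subsampling with Taylor summaries**
>
> **Round 1.** Draw $O(L^2)$ independent subsamples. The machines send the selected records. If $q\ge2$, they also send $\sum x_ix_i^T$ and $\sum y_ix_i$. The center computes an estimate $b$.
>
> **Rounds $2,\ldots,t$.** Let $T_i$ be the Taylor polynomial of $\psi$ at $x_i^Tb$, of degree $q-1$. Each machine sends the coefficients of its part of the first sum in (2). The center updates $b$ using (2) with subsamples that it has not used before.
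>
> **Output.** Return the last estimate.

For $q=1$, the center solves $F_S(\beta)=0$. For $q\ge2$, a Taylor expansion is useful only if the individual linear predictors are accurate, and a small bias in $b$ can concentrate on a few of them. The center therefore uses the bias-corrected steps (S.11) and (S.13). In both cases $\psi$ is first modified outside $[-B,B]$, which does not change $\hat\beta$.

**Theorem 2.** *Under Assumptions 1–3, there is a constant $C$ such that, if $r\ge d^{q-1}L^C$, Algorithm 1 meets the budget and*
$$\|\tilde\beta-\hat\beta\|\le L^{C}\Big(\frac d{Kr}\Big)^{\lambda_t/2}$$
*with probability approaching one, uniformly over the data.*

### 4.2 The Optimal Error and the Number of Rounds

Theorems 1 and 2 together give the main result.

**Theorem 3.** *Let Assumptions 1 and 3 hold, let $\psi$ be nonpolynomial, and let $B\ge B_0$. There is a constant $C$ such that, if $d^{q-1}L^C\le r\le d^q/L^C$ and $N\ge KrL^C$, then for large $d$,*
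$$L^{-C}\Big(\frac d{Kr}\Big)^{\lambda_t/2}\le\mathcal E_t\le L^{C}\Big(\frac d{Kr}\Big)^{\lambda_t/2}.$$

The table gives the optimal power of $\sqrt{d/(Kr)}$.

| Bits per message | $t=1$ | $t=2$ | $t=3$ | $t=4$ |
|---|---|---|---|---|
| between $d$ and $d^2$ | 1 | 2 | 3 | 4 |
| between $d^2$ and $d^3$ | 1 | 3 | 7 | 15 |
| between $d^3$ and $d^4$ | 1 | 4 | 13 | 40 |

**Remark 3.** A pilot step counts as a round. Using the pilot only to choose independent sampling probabilities leaves the power equal to one, whereas two rounds permit the power $1+q$.

**Remark 4.** The sampling error of the full data estimator is typically of order $\sqrt{d/N}$. Let $r\asymp d^\kappa$ with $\kappa>0$ not an integer, $Kr\asymp d^\mu$ and $N\asymp d^\nu$, where $1<\mu<\nu$. Take $q=\lceil\kappa\rceil$. By Theorem 3, this precision is attainable if $\lambda_t>(\nu-1)/(\mu-1)$, and it is unattainable if the reverse strict inequality holds. For example, with $N=d^4$ records and $d^{5/2}$ bits of memory, three scans are necessary and sufficient.

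## 5 Conclusion

We have determined, up to logarithmic factors, how accurately the quasi-likelihood estimator can be computed in any fixed number of rounds or scans. A subsample together with low-order derivatives is as good as any other use of the same budget.

The lower bound concerns the worst case over data sets and storage arrangements, and the mean model need not fit the hard data exactly. Better accuracy is possible for homogeneous data allocated at random. The exact logarithmic factors, the transition near $r=d^q$, and numbers of rounds that grow with $d$ remain open.

# Supplementary Material

We write $U\lesssim V$ if $U\le CV$, and $U\prec V$ if $U\le L^CV$. The symbol $O_\prec(V)$ denotes a quantity of norm $\prec V$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(d^{-D})$ for every fixed $D$. For $v\in\mathbb R^n$, let $\|v\|_n=\|v\|/\sqrt n$. Other notation is local to each section.

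Both proofs modify the link outside a compact interval $\mathcal I$. Keep $\psi$ on $\mathcal I$, and replace $\psi'$ by $\xi\psi'+1-\xi$, where $\xi:\mathbb R\to[0,1]$ is smooth, compactly supported and equal to one on $\mathcal I$. Then $c\le\psi'\le C$, all higher derivatives are bounded, and $\psi(\eta)-\eta$ is bounded.

For a well conditioned design, the modified score is Lipschitz and is the gradient of a strongly convex function. It therefore has a unique zero $\hat\beta$, and
$$\|\beta-\hat\beta\|\lesssim\|F(\beta)\|. \tag{S.1}$$
The same holds for any subset of the equations, as a function of the corresponding coordinates. A zero whose linear predictors all lie in $\mathcal I$ is a zero for both links.

## S.1 Proof of Theorem 1

### S.1.1 The data set

Choose $a_0$ with $\psi^{(q)}(a_0)\ne0$, and modify $\psi$ outside $\mathcal I=[a_0-2,a_0+2]$. Let $E_\sigma$ denote the average over $\sigma\in\{\pm1\}^q$. Put $\sigma_0=\prod_j\sigma_j$ and $\sigma_+=\sum_j\sigma_j$. For constants $(a,\varepsilon_0)$ sufficiently close to $(a_0,0)$, with $\varepsilon_0>0$, define
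$$c_0=\frac{2E_\sigma\psi(a+\varepsilon_0\sigma_+)+(t-1)\psi(a)}{t+1},\qquad c_1=2E_\sigma\sigma_1\psi(a+\varepsilon_0\sigma_+).$$
The map $(a,\varepsilon_0)\mapsto(c_0,c_1)$ has a nonsingular Jacobian at $(a_0,0)$, so we may take $c_0$ and $c_1$ rational.

Let $h=\lfloor(d-1)/\{q(t+1)\}\rfloor$ and $p=qh$. Write $\beta=(\alpha,\theta_0,\ldots,\theta_t)$ with $\theta_\ell\in\mathbb R^p$. A bounded number of coordinates may remain. We fill them by copying each record with all sign patterns in those coordinates. Their coefficients are then zero, and we omit them.

Let $n$ be a multiple of $h$ between $KrL^{C_0}$ and $2KrL^{C_0}$, where $C_0$ is chosen at the end. Put $\rho=\sqrt{h/n}\le d^{-\delta/2}$.

Index the coordinates of a block by $\{1,\ldots,q\}\times\mathbb Z_h$. An element $(k_1,\ldots,k_q)\in\mathbb Z_h^q$ defines the *edge* $\{(j,k_j):j\le q\}$. List the edges by cosets of the diagonal subgroup, and repeat the list periodically to obtain $S_1,\ldots,S_n$. Each coordinate lies in exactly $n/h$ of these edges, and any $h^q$ consecutive edges are distinct.

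Let $z_{i\sigma}\in\mathbb R^p$ have entry $\sqrt h\,\sigma_j$ at the $j$th coordinate of $S_i$, and zeros elsewhere. Then $n^{-1}\sum_iE_\sigma z_{i\sigma}z_{i\sigma}^T=I$. Write $u^S=\prod_{j\in S}u_j$ and $\phi(u)=n^{-1/2}(u^{S_i})_{i\le n}$. Since each coordinate lies in $n/h$ edges,
$$\|\phi(u)-\phi(v)\|\lesssim\max(\|u\|_\infty,\|v\|_\infty)^{q-1}\|u-v\|/\sqrt h. \tag{S.2}$$

Independently, draw $u_0$ uniformly from $\{\pm1\}^p$ and draw standard Gaussian $n\times p$ matrices $W_1,\ldots,W_t$, with rows $w_{\ell i}^T$. Define
$$u_\ell=W_\ell^T\phi(u_{\ell-1}),\qquad \ell=1,\ldots,t.$$

There are $t+1$ layers, each with one record for every pair $(i,\sigma)$. The first covariate is always one, and unspecified blocks are zero.

- In layer $0$, block $0$ is $z_{i\sigma}$, and $y=c_0+c_1z_{i\sigma}^Tu_0/\sqrt h$.
- In layer $\ell\ge1$, block $\ell-1$ is $z_{i\sigma}$, block $\ell$ is $\sigma_0w_{\ell i}$, and $y=c_0$.

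For the logistic link, and for the exponential link with $a_0<0$, the responses take finitely many rational values in $(0,1)$. Each record can then be replaced by a fixed number of copies whose binary responses have the same mean.

In this section $F$ denotes the sum of the average scores of the layers, which is proportional to (1). Set
$$\eta_{\ell i\sigma}=\alpha+z_{i\sigma}^T\theta_{\ell-1}+\sigma_0w_{\ell i}^T\theta_\ell,\qquad g_{\ell i}(\beta)=E_\sigma\sigma_0\psi(\eta_{\ell i\sigma}).$$
The blocks of $F$ are
$$F_0=\frac1n\sum_iE_\sigma z_{i\sigma}\{\psi(\alpha+z_{i\sigma}^T\theta_0)+\psi(\eta_{1i\sigma})\}-\frac{c_1u_0}{\sqrt h},$$
$$F_\ell=\frac1nW_\ell^Tg_\ell(\beta)+\frac{1_{\{\ell<t\}}}n\sum_iE_\sigma z_{i\sigma}\psi(\eta_{\ell+1,i\sigma}),\qquad \ell\ge1. \tag{S.3}$$

Finally, let $f_i(\alpha,\theta)=E_\sigma\sigma_0\psi(\alpha+z_{i\sigma}^T\theta)$. Applying the fundamental theorem of calculus $q$ times gives
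$$f_i(\alpha,\theta)=(\sqrt h\,\theta)^{S_i}\,E\psi^{(q)}\Big(\alpha+\sqrt h\sum_{j\in S_i}U_j\theta_j\Big), \tag{S.4}$$
where the $U_j$ are independent and uniform on $[-1,1]$. Because $\psi$ is Lipschitz, we also have
$$|f_i|\lesssim\sqrt h\|\theta\|_\infty,\qquad \|f\|_n\lesssim\|\theta\|,\qquad |g_{\ell i}(\beta)-f_i(\alpha,\theta_{\ell-1})|\lesssim|w_{\ell i}^T\theta_\ell|.$$

### S.1.2 The full data estimator

**Lemma S.1.** *The following hold w.h.p. for every $\ell\ge1$.*

*(a) We have $\|W_\ell^TW_\ell/n-I\|\lesssim\rho$ and $\max_i\|w_{\ell i}\|\lesssim\sqrt d$. For each coordinate, the rows whose edges contain it form a matrix of norm $\lesssim\sqrt{n/h}+\sqrt d$. The sum of the second moment matrices of the layers has eigenvalues in $[1/2,t+3]$.*

*(b) We have $\|u_\ell\|_\infty\prec1$ and $\max_i|w_{\ell i}^Tu_\ell|\prec\sqrt d$.*

*(c) Let $\mathcal V\subset\mathbb R^n$ be the image of a subset of $[-d,d]^{O(d)}$ under a $d^{O(1)}$-Lipschitz map independent of $W_\ell$. For any fixed $D$, all $v\in\mathcal V$ satisfy $\|W_\ell^Tv\|\lesssim\sqrt{dL}\,\|v\|+d^{-D}$.*

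*Proof.* For an $m\times p$ standard Gaussian matrix $W$, with probability at least $1-2e^{-s^2/2}$, every unit vector $v$ satisfies $\big|\|Wv\|-\sqrt m\big|\le\sqrt p+s$ (Davidson and Szarek, 2001). Taking $s=\sqrt d$ proves the norm bounds in (a). The off-diagonal blocks of the second moment matrix vanish by sign symmetry, except for neighbouring blocks when $q=1$. Those have independent $N(0,1/n)$ entries and norm $O(\rho)$. This proves (a).

Given $u_{\ell-1}$, the entries of $u_\ell$ are centered normal with standard deviation at most $\|u_{\ell-1}\|_\infty^q$. Given also $w_{\ell i}$, the product $w_{\ell i}^Tu_\ell$ is normal with mean $O_\prec(d/\sqrt n)$ and variance $\prec d$. Induction and a union bound give (b).

For (c), take a net of $\mathcal V$ with inverse polynomial spacing and $e^{O(dL)}$ points. For fixed $v$, we have $W_\ell^Tv\sim N(0,\|v\|^2I)$, so a union bound proves the inequality on the net. It extends to $\mathcal V$ because $\|W_\ell\|\lesssim\sqrt n$. ∎

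Put $\tau_\ell=\sqrt h\|\hat\theta_\ell\|_\infty$ and $\omega_\ell=\max_i|w_{\ell i}^T\hat\theta_\ell|$, with $\omega_{t+1}=0$.

**Lemma S.2.** *W.h.p., $\tau_0\lesssim\varepsilon_0+\omega_1$, and for $1\le\ell\le t$,*
$$\omega_\ell\lesssim L\|\hat\theta_\ell\|+\rho^2\tau_{\ell-1},\qquad \tau_\ell\lesssim L\rho\{\|f(\hat\alpha,\hat\theta_{\ell-1})\|_n+\|\hat\theta_\ell\|\}+\omega_{\ell+1}.$$
*The constants do not depend on $\varepsilon_0$.*

*Proof.* Let $\beta^\circ$ be the solution when $w_{\ell i}$ is replaced by zero. This changes the second moment matrix by $O(d/n)$, so (S.1) still applies. It changes the score at $\hat\beta$ by $O\{(\sqrt d/n)(\tau_{\ell-1}+\omega_\ell)\}$, which therefore also bounds $\|\beta^\circ-\hat\beta\|$. Since $\beta^\circ$ is independent of $w_{\ell i}$, w.h.p. $|w_{\ell i}^T\theta^\circ_\ell|\le L\|\theta_\ell^\circ\|$. Hence
$$|w_{\ell i}^T\hat\theta_\ell|\lesssim L\|\hat\theta_\ell\|+\rho^2(\tau_{\ell-1}+\omega_\ell).$$
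Maximizing over $i$ and absorbing the last term proves the bound on $\omega_\ell$.

Next fix a coordinate $j$ of block $\ell\ge1$. Let $\beta^\bullet$ have this coordinate equal to zero and solve all the other equations. By (S.1), $|\hat\theta_{\ell j}|\lesssim|F_{\ell j}(\beta^\bullet)|$. Also,
$$\|\beta^\bullet-\hat\beta\|^2\lesssim(\beta^\bullet-\hat\beta)^TF(\beta^\bullet)=-\hat\theta_{\ell j}F_{\ell j}(\beta^\bullet)\lesssim|\hat\theta_{\ell j}|\,\|\beta^\bullet-\hat\beta\|,$$
so $\|\beta^\bullet-\hat\beta\|\lesssim|\hat\theta_{\ell j}|$.

The vector $g_\ell(\beta^\bullet)$ is independent of column $j$ of $W_\ell$. Thus, w.h.p., coordinate $j$ of the first term in (S.3) has absolute value at most
$$Ln^{-1/2}\|g_\ell(\beta^\bullet)\|_n\lesssim Ln^{-1/2}\{\|f(\hat\alpha,\hat\theta_{\ell-1})\|_n+\|\hat\theta_\ell\|\}.$$
Since $\theta^\bullet_{\ell j}=0$, coordinate $j$ of the second term would vanish by sign symmetry if $\theta^\bullet_{\ell+1}$ were zero. It is therefore bounded by a constant times
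$$\frac{\sqrt h}{n}\sum_{i:\,j\in S_i}|w_{\ell+1,i}^T\theta^\bullet_{\ell+1}|\lesssim h^{-1/2}\{\omega_{\ell+1}+(1+\rho\sqrt d)|\hat\theta_{\ell j}|\},$$
where we used Lemma S.1(a). Multiply by $\sqrt h$. The last term can be absorbed because $1+\rho\sqrt d=o(\sqrt h)$. This proves the bound on $\tau_\ell$.

For $\ell=0$, the argument is the same, with the first term replaced by $-c_1u_{0j}/\sqrt h$ and $|c_1|\lesssim\varepsilon_0$. ∎

Define
$$\gamma_1=E_\sigma\sigma_0\psi(a+\varepsilon_0\sigma_+),\qquad H_1=E_\sigma\psi'(a+\varepsilon_0\sigma_+).$$
For $\ell\ge2$, put $\gamma_\ell=\psi^{(q)}(a)\varepsilon_{\ell-1}^q$ and $H_\ell=\psi'(a)$, where
$$\varepsilon_\ell=-\frac{\rho\gamma_\ell}{H_\ell+\psi'(a)1_{\{\ell<t\}}},\qquad \ell\ge1.$$
Let $\theta_\ell^*=\varepsilon_\ell u_\ell/\sqrt h$ for $\ell\ge0$. By (S.4), $\gamma_1$ is a nonzero constant. Hence $|\varepsilon_\ell|\asymp\rho^{\lambda_\ell}$ for $\ell\ge1$.

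**Lemma S.3.** *W.h.p., all fitted linear predictors lie in $\mathcal I$, and $\|\hat\theta_t-\theta_t^*\|\prec\rho|\varepsilon_t|$.*

*Proof.* Since $u_0$ is a sign vector, $f(a,\theta_0^*)=\gamma_1\sqrt n\,\phi(u_0)$. By the choice of $c_0$ and $c_1$, the score at $(a,\theta_0^*,0,\ldots,0)$ vanishes outside block $1$, where it equals $\gamma_1u_1/\sqrt n$. Thus (S.1) gives
$$|\hat\alpha-a|+\|\hat\theta_0-\theta_0^*\|+\sum_{\ell\ge1}\|\hat\theta_\ell\|\prec\rho. \tag{S.5}$$
We prove by induction that, for $1\le\ell\le t$,
$$\|f(\hat\alpha,\hat\theta_{\ell-1})-\gamma_\ell\sqrt n\,\phi(u_{\ell-1})\|_n\prec\rho|\gamma_\ell|, \tag{S.6}$$
$$\|\hat\theta_\ell-\theta_\ell^*\|+\sum_{k>\ell}\|\hat\theta_k\|\prec\rho|\varepsilon_\ell|. \tag{S.7}$$
For $\ell=1$, (S.6) follows from (S.5).

Suppose that (S.6) holds for $\ell$, and consider
$$\beta^\dagger=(\hat\alpha,\hat\theta_0,\ldots,\hat\theta_{\ell-1},\theta_\ell^*,0,\ldots,0).$$
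By the mean value theorem,
$$g_{\ell i}(\beta^\dagger)=f_i(\hat\alpha,\hat\theta_{\ell-1})+H_{\ell i}\,w_{\ell i}^T\theta_\ell^*.$$
Here $\max_i|w_{\ell i}^T\theta_\ell^*|\prec|\varepsilon_\ell|$ by Lemma S.1(b), and then $\|(H_{\ell i}-H_\ell)_i\|_n\prec\rho$ by (S.5).

Apply Lemma S.1(c), given $u_{\ell-1}$, to the family $f(\alpha,\theta)-\gamma_\ell\sqrt n\,\phi(u_{\ell-1})$. Together with (S.6) and Lemma S.1(a), it yields
$$n^{-1}W_\ell^Tg_\ell(\beta^\dagger)=\gamma_\ell u_\ell/\sqrt n+H_\ell\theta_\ell^*+O_\prec(\rho|\varepsilon_\ell|).$$
If $\ell<t$, the second term of (S.3) equals $\psi'(a)\theta_\ell^*+O_\prec(\rho|\varepsilon_\ell|)$. The main terms cancel by the definition of $\varepsilon_\ell$, so $\|F_\ell(\beta^\dagger)\|\prec\rho|\varepsilon_\ell|$.

If $\ell<t$, Lemma S.1(c) also gives
$$F_{\ell+1}(\beta^\dagger)=n^{-1}W_{\ell+1}^Tf(\hat\alpha,\theta_\ell^*)=O_\prec(\rho|\varepsilon_\ell|),$$
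and all later blocks vanish. Applying (S.1) to blocks $\ell,\ldots,t$ proves (S.7).

Now substitute the bound on $\omega_{\ell+1}$ in Lemma S.2 into the bound on $\tau_\ell$. With (S.6) and (S.7), this gives $\tau_\ell\prec|\varepsilon_\ell|$. Hence $\hat u=\sqrt h\,\hat\theta_\ell/\varepsilon_\ell$ satisfies $\|\hat u\|_\infty\prec1$ and $\|\hat u-u_\ell\|\prec\rho\sqrt h$. By (S.4) and (S.5), uniformly in $i$,
$$f_i(\hat\alpha,\hat\theta_\ell)=\gamma_{\ell+1}\{\hat u^{S_i}+O_\prec(\rho)\}.$$
Inequality (S.2) then gives (S.6) for $\ell+1$, which completes the induction.

These bounds also show that $\tau_\ell$ and $\omega_\ell$ are $o(1)$ for $\ell\ge1$, and that $\tau_0\lesssim\varepsilon_0+o(1)$. For small $\varepsilon_0$, all linear predictors therefore lie in $\mathcal I$. ∎

### S.1.3 What the messages reveal

For $K\ge2$, form two groups of $\lfloor K/2\rfloor$ machines. Give the even layers to one group and the odd layers to the other. Divide each layer evenly within its group into *pieces* of consecutive indices $i$.

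For $K=1$, store the layers in the order $t,t-1,\ldots,0$. Regard each layer as a machine holding one piece, whose message is the memory content when the scan leaves that layer.

If $C$ in Theorem 1 is large relative to $C_0$, each piece has at most $h^q$ indices, so its edges are distinct.

Each machine now holds $O(n/K)$ records. Replicate all records the largest common number of times that fits, and fill the remaining places with zero records. This preserves $\hat\beta$, and a fraction of the records bounded away from zero is nonzero. By Lemmas S.1 and S.3, Assumption 2 holds w.h.p. with a constant $B_0$.

Fix the random numbers of the procedure, and write $W_0=u_0$. Let $\Pi_0$ be empty. For $1\le s\le t$, let $\Pi_s$ contain all messages before round $s$, together with the following messages of round $s$:

- for $K\ge2$, those of the group holding layer $s$;
- for $K=1$, those of layers $t,\ldots,s$.

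Let $\mathcal H_s$ be the sigma-field generated by $\Pi_s$ and $\{W_\ell:\ell\ne s\}$. No message added in passing from $\Pi_s$ to $\Pi_{s+1}$ comes from a holder of layer $s$. Thus $\Pi_{s+1}$ is $\mathcal H_s$-measurable. For the same reason, the output is $\mathcal H_t$-measurable.

**Lemma S.4.** *For $1\le s\le t$, there is a vector $v_s\sim N(0,I_p)$ on an extended probability space, independent of $\mathcal H_s$, such that*
$$\Delta_s:=E\min(1,\|u_s-v_s\|/\sqrt p)\prec\sqrt{Kr/n}+d^{-1/2}.$$
*The implied power of $L$ does not depend on $C_0$.*

*Proof.* Start the induction with $v_0=u_0$, which is independent of $\mathcal H_0$, and $\Delta_0=0$. Let $\mathcal G$ be generated by $\Pi_s$ and $\{W_\ell:\ell\ne s-1,s\}$. Then $\mathcal G\subset\mathcal H_{s-1}$, and $\mathcal H_s$ is generated by $\mathcal G$ and $W_{s-1}$.

Given the other layers and the earlier messages, each message depends on at most one of the following: $W_{s-1}$, or a single piece of $W_s$. An event $\{\Pi_s=\pi\}$ is therefore a product set in these variables. Consequently, $W_{s-1}$ and the pieces of $W_s$ are mutually independent given $\mathcal G$.

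Draw $v$ from the conditional law of $v_{s-1}$ given $(\mathcal G,W_{s-1})$. Then $v$ is independent of $\mathcal G$, and $(u_{s-1},v)$ has the law of $(u_{s-1},v_{s-1})$.

Given $\mathcal G$, couple each piece of $W_s$ with a standard Gaussian matrix, optimally in mean square. Use independent auxiliary randomness for all these draws. The Gaussian pieces form a standard Gaussian matrix $G$ that is independent of $(\mathcal H_s,v)$. Moreover, $v$ is independent of $(W_s,G)$. It follows that
$$v_s=G^T\phi(v)/\|\phi(v)\|$$
is standard normal and independent of $\mathcal H_s$. With $Y=W_s-G$,
$$u_s-v_s=W_s^T\{\phi(u_{s-1})-\phi(v)\}+Y^T\phi(v)+(\|\phi(v)\|-1)v_s. \tag{S.8}$$

Apply Lemma S.1(c) to the differences $\phi(u)-\phi(v)$. By (S.2) and Lemma S.1(b), the first term is $O_\prec(\|u_{s-1}-v\|+1)$ w.h.p.

For the second term, Talagrand's inequality states that any law $\mu$ can be coupled with the standard Gaussian law $\Gamma$ at mean squared distance at most $2\,\mathrm{KL}(\mu\|\Gamma)$. The divergences add over the conditionally independent pieces. Since $W_s$ is independent of the other layers, its mutual information with $\mathcal G$ is at most the entropy of $\Pi_s$. Hence
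$$E\|Y\|_F^2\le2I(W_s;\mathcal G)\lesssim Krd.$$

If $i\ne i'$ and $S_i=S_{i'}$, the two indices belong to different pieces. Since $E(G\mid\mathcal G)=0$, conditional independence shows that the corresponding rows satisfy
$$E(Y_i^TY_{i'})=E\{E(w_{si}\mid\mathcal G)^TE(w_{si'}\mid\mathcal G)\}=E(w_{si}^Tw_{si'})=0.$$
Also, $E(v^{S_i}v^{S_{i'}})=1_{\{S_i=S_{i'}\}}$. Therefore
$$E\|Y^T\phi(v)\|^2=n^{-1}E\|Y\|_F^2\lesssim Krd/n.$$

For the third term, $E\|\phi(v)\|^2=1$, and each edge meets at most $qn/h$ edges of the list. Thus $E(\|\phi(v)\|-1)^2\le\operatorname{var}\|\phi(v)\|^2\lesssim1/h$.

Substitution in (S.8) gives $\Delta_s\prec\Delta_{s-1}+\sqrt{Kr/n}+d^{-1/2}$. The logarithmic factors use only $d\le n\le d^A$, so their powers do not depend on $C_0$. ∎

*Proof of Theorem 1.* Choose $C_0$ so large that $\Delta_t\to0$. Let $\tilde\theta_t$ be block $t$ of the output, and put $\tilde u=\sqrt h\,\tilde\theta_t/\varepsilon_t$. This vector is independent of $v_t$. Among balls of a given radius, the centered one has the largest standard Gaussian measure. Thus
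$$P(\|\tilde u-v_t\|\le\sqrt p/2)\le P(\|v_t\|\le\sqrt p/2)\to0.$$
Hence $\|\tilde u-u_t\|\ge\sqrt p/4$ with probability approaching one. By Lemma S.3, with probability approaching one the data satisfy Assumption 2 and
$$\|\tilde\beta-\hat\beta\|\ge|\varepsilon_t|/5\asymp\{d/(KrL^{C_0})\}^{\lambda_t/2}.$$
These bounds are uniform in the random numbers of the procedure. Averaging therefore gives a fixed data set with the asserted property. ∎

## S.2 Proof of Theorem 2

Modify $\psi$ outside $[-B,B]$, and now put $\rho=\sqrt{d/R}$. Round the data, the estimates $b$, and the Taylor coefficients of $\psi$ to a dyadic grid of spacing about $d^{-D}$, where $D$ is a large constant. By (S.1), rounding the data moves $\hat\beta$ by $O(d^{1-D})$, which is negligible. We work with the rounded data from now on.

All transmitted sums are then exact and need $O(L)$ bits per entry. The score (2) remains exactly unbiased for the rounded polynomials. The coefficients take $O(d^qL)$ bits. W.h.p., each machine holds $O(r/L^2+L^2)$ selected records, which take $O(dL)$ bits each. The budget is therefore met, also when $K=1$ and everything is kept in memory. On an overflow, the procedure stops and returns zero.

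For any $v\in\mathbb R^N$, Assumption 2 gives
$$\Big\|\frac1N\sum_iv_ix_i\Big\|\lesssim\|v\|_N,\qquad E\Big\|\frac1R\sum_{i\in S}v_ix_i-\frac1N\sum_iv_ix_i\Big\|^2\lesssim\rho^2\|v\|_N^2. \tag{S.9}$$

### S.2.1 The case $q=1$

By the matrix Chernoff bound (Tropp, 2012), $R^{-1}\sum_Sx_ix_i^T\succeq I/(2B)$ except with probability $de^{-cR/d}$. On this event, the zero of $F_S$ is within $C\|F_S(\hat\beta)\|$ of $\hat\beta$.

In round one, take $T_i\equiv y_i$. Then (S.9) gives $E\|F_S(\hat\beta)\|^2\lesssim\rho^2$. In later rounds, it gives
$$E\{\|F_S(\hat\beta)\|^2\mid b\}\lesssim\rho^2(\|b-\hat\beta\|^2+d^{-2D}).$$
By Markov's inequality, the error after $t$ rounds is $O\{(L\rho)^t\}$ with probability approaching one.

### S.2.2 Tools for $q\ge2$

For a random vector $Z$, or its law, let $\operatorname{conc}(Z)$ be the supremum of the subexponential Orlicz norm of $f(Z)-Ef(Z)$ over all 1-Lipschitz functions $f$.

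We use the following composition rule. Suppose that, given independent inputs $Z_1,\ldots,Z_k$, the law of $Y$ always has concentration at most $\sigma$. Suppose also that moving one input by $u$ moves this law by at most $M\|u\|$ in Wasserstein distance. Revealing the inputs one at a time and using the triangle inequality gives
$$\operatorname{conc}(Y)\le\sigma+M\sum_l\operatorname{conc}(Z_l). \tag{S.10}$$

Below, $G$ is always a new independent standard normal vector.

**Lemma S.5.** *Let $X_1,\ldots,X_R$ be independent copies of $X$, where $\|X\|\le\sigma$ and $EXX^T\preceq\sigma^2I/R$. Then $\operatorname{conc}(\sum_lX_l+\sigma G)\lesssim\sigma$.*

*Proof.* Let $f$ be 1-Lipschitz, and put $\bar f(x)=Ef(x+\sigma G)-Ef(\sigma G)$. Then
$$\bar f(x)=\operatorname{cov}\{f(\sigma G),e^{x^TG/\sigma-\|x\|^2/(2\sigma^2)}\}.$$
The covariance of two such exponentials is $e^{x^Tx'/\sigma^2}-1$, and the Gaussian Poincaré inequality gives $\operatorname{var}f(\sigma G)\le\sigma^2$. By Cauchy–Schwarz, any function $g$ with $Eg(X)^2=1$ satisfies
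$$\{Eg(X)\bar f(X)\}^2\le\sigma^2\sum_{j\ge1}\frac{\|Eg(X)X^{\otimes j}\|^2}{j!\,\sigma^{2j}}.$$
For a scalar random variable $U$, we have $\|EUX\|^2\le\sigma^2EU^2/R$. Apply this to each coordinate of $g(X)X^{\otimes(j-1)}$ to obtain $\|Eg(X)X^{\otimes j}\|^2\le\sigma^{2j}/R$. Hence $E\bar f(X)^2\le2\sigma^2/R$.

This bound also applies to averages of translates of $f$. The martingale obtained by revealing $X_1,\ldots,X_R$ therefore has increments at most $2\sigma$ and total conditional variance at most $2\sigma^2$. By Freedman's (1975) inequality, it deviates by more than $z$ with probability at most $2\exp\{-z^2/(4\sigma^2+4\sigma z/3)\}$. Gaussian concentration, conditionally on the $X_l$, controls the remaining increment. ∎

Put $\zeta=d^{-\delta/4}$, and fix an integer $k$ so large that $\sqrt d\,\zeta^k\le\rho^{\lambda_t+1}$. Choose $a_1,\ldots,a_k$ with $\sum_ja_jj^{-l}=1_{\{l=0\}}$ for $0\le l<k$. Define the jackknife operator
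$$(\Lambda f)(v^1,\ldots,v^k)=\sum_{j=1}^ka_j\binom kj^{-1}\sum_{|J|=j}f\Big(\frac1j\sum_{l\in J}v^l\Big).$$
For affine $f$, this is the value of $f$ at the average of the arguments.

For $1\le m\le k$, the $m$th central moment of a mean of $j$ independent copies is a polynomial in $1/j$ of degree below $k$, with no constant term. Taylor's theorem thus gives, for independent copies $\eta^l$ of $\eta$,
$$E(\Lambda\psi)(\eta^1,\ldots,\eta^k)=\psi(E\eta)+O(E|\eta-E\eta|^{k+1}).$$
We call this the jackknife identity.

### S.2.3 The first round

**Lemma S.6.** *From $O(L^2)$ subsamples and the sums sent in round one, the center can generate a vector $\beta$ with $\|E\beta-\hat\beta\|\lesssim\zeta^k$ and $\operatorname{conc}(\beta)\lesssim\rho/\sqrt d$.*

*Proof.* Use (2) with $T_i(\eta)=\eta$, so that $\psi-T_i$ is bounded. For $\eta\in\mathbb R^k$, let
$$\chi(\eta)=k^{-1}\sum_l\psi(\eta^l)-(\Lambda\psi)(\eta).$$
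This function and its gradient vanish when all coordinates are equal, and its second derivatives are bounded. On the convex set $\{\max_{l,l'}|\eta^l-\eta^{l'}|\le\zeta\}$, it is therefore bounded and $O(\zeta)$-Lipschitz. Let $\bar\chi$ be its composition with the projection onto that set.

Given inputs $\beta^1,\ldots,\beta^k$, start at $\beta_0=0$ and perform $J=\lceil L^2\rceil$ steps of
$$\beta_{j+1}=\beta_j-\gamma\Big\{F_S(\beta_j)-\frac1R\sum_{i\in S}\bar\chi(x_i^T\beta^1,\ldots,x_i^T\beta^k)x_i\Big\}+\sigma G. \tag{S.11}$$
Each step uses a new subsample. Here $\gamma$ is a small constant and $\sigma=C/\sqrt R$.

Run two copies of a step with the same $S$ and $G$. The Jacobian of $F$ has eigenvalues in $[c,C]$, and $\rho\to0$. By (S.9), their root mean squared distance after the step is at most
$$(1-c')\|\beta_j-\beta_j'\|+C\zeta\sum_l\|\beta^l-\beta'^{\,l}\|. \tag{S.12}$$

Let $\mathcal M\nu$ be the law of $\beta_J$ when the inputs are independent with law $\nu$. Write $\mathcal W_2$ for the quadratic Wasserstein distance. Lemma S.5, (S.10) and (S.12) imply
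$$\operatorname{conc}(\mathcal M\nu)\lesssim\sigma+\operatorname{conc}(\nu),\qquad \mathcal W_2(\mathcal M\nu,\mathcal M\nu')\lesssim\zeta\,\mathcal W_2(\nu,\nu').$$
Comparing chains started at $\beta_0$ and $\beta_1$ also gives $\|E\beta_{J+1}-E\beta_J\|\lesssim(1-c')^J$ and $E\|\beta_J\|^2\lesssim1$.

Let $\nu_0$ be the point mass at zero, and let $\nu_{j+1}=\mathcal M\nu_j$. Then $\operatorname{conc}(\nu_k)\lesssim\sigma$ and $\mathcal W_2(\nu_{k+1},\nu_k)\lesssim\zeta^k$. Under $\nu_k$, each linear predictor has subexponential fluctuations of order $\rho$. The projection in $\bar\chi$ is therefore inactive w.h.p.

Let $\mu$ be the mean of $\nu_k$. Take expectations in (S.11) at $j=J$, with inputs from $\nu_k$. The jackknife identity and (S.9) give
$$\int F\,d\nu_{k+1}=\int F\,d\nu_k-F(\mu)+O(\zeta^k).$$
Since $F$ is Lipschitz, the two integrals differ by $O(\zeta^k)$. Thus $\|F(\mu)\|\lesssim\zeta^k$, and (S.1) shows that $\nu_k$ has the required properties. One draw from $\nu_k$ uses a bounded number of chains. ∎

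### S.2.4 The later rounds

We show by induction that after round $s$ the center can draw from a law $\pi_s$ satisfying
$$\|E_{\pi_s}\beta-\hat\beta\|\lesssim\zeta^k,\qquad \operatorname{conc}(\pi_s)\prec\rho^{\lambda_s}/\sqrt d.$$
This statement is conditional on the earlier expansion points, and holds apart from events of negligible probability. Lemma S.6 is the case $s=1$.

Choose $m=L^C\rho^{\lambda_s}$ so that a draw from $\pi_s$ satisfies $\max_i|x_i^T(\beta-\hat\beta)|\le m/3$ w.h.p. The center takes one such draw, rounded, as $b$. Condition on $b$. In round $s+1$ the center receives the Taylor summaries, which include
$$H=\frac1N\sum_iT_i'(x_i^Tb)x_ix_i^T.$$
The eigenvalues of $H$ are bounded above and away from zero.

From $k$ independent draws of the current law and a new subsample, form
$$\beta^+=\frac1k\sum_l\beta^l-H^{-1}(\Lambda F_S)(\beta^1,\ldots,\beta^k)+\frac{Cm^q}{\sqrt R}\,G. \tag{S.13}$$
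Apply this transformation of laws $q$ times, starting from $\pi_s$.

To analyze it, let $P_i$ be $T_i$ with its affine part at $x_i^Tb$ removed, and let $e_i=\psi-T_i$. The affine dependence on the inputs cancels in (S.13). They enter only through
$$-H^{-1}\Big\{\frac1N\sum_i(\Lambda P_i)(\eta_i)x_i+\frac1R\sum_{i\in S}(\Lambda e_i)(\eta_i)x_i\Big\},\qquad \eta_i=(x_i^T\beta^l)_{l\le k}.$$

Consider the idealized step that clips every coordinate of $\eta_i$ to $[x_i^Tb-m,x_i^Tb+m]$. On this interval, $|P_i'|+|e_i'|\lesssim m$ and $|e_i|\lesssim m^q$. Lemma S.5, (S.9) and (S.10) give
$$\operatorname{conc}(\beta^+)\lesssim m^q/\sqrt R+m\operatorname{conc}(\beta^1). \tag{S.14}$$

The clipping is inactive w.h.p., and both versions of the step have polynomially bounded second moments. Their means therefore differ by $O(\zeta^k)$. With $\mu=E\beta^1$, the jackknife identity gives
$$E\beta^+=\mu-H^{-1}F(\mu)+O(\zeta^k)=\hat\beta+O(\zeta^k).$$

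Since $m\to0$, the new law again satisfies the bias and concentration bounds for $\pi_s$. The argument thus applies to all $q$ steps, and the actual and idealized computations agree w.h.p. Let $\pi_{s+1}$ be the resulting idealized law. Iterating (S.14), and using $\lambda_s\ge1$, we obtain
$$\sqrt d\,\operatorname{conc}(\pi_{s+1})\prec\rho m^q+m^q\rho^{\lambda_s}\prec\rho^{1+q\lambda_s}=\rho^{\lambda_{s+1}}.$$
This completes the induction.

The whole computation uses a bounded number of draws, and hence $O(L^2)$ subsamples. Each subsample is used once, so the required conditional independence holds. Finally, return a draw from $\pi_t$. Applying its concentration bound to each coordinate gives $\|\tilde\beta-\hat\beta\|\prec\rho^{\lambda_t}$ w.h.p. Since $R\asymp Kr/L^4$, Theorem 2 follows. ∎
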